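# On the Radius of Graph Space and the Smallest Sample Mean of Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how close the sample mean of graphs can come to vanishing. Call a weighted graph centered if its edge weights and its vertex weights each sum to zero. For all sufficiently large $n$, we construct one weighted graph that can be aligned with every nonzero centered undirected graph of order $n$ at cosine at least $(2-o(1))\sqrt{\ln n/n}$. The constant 2 is optimal, so the relabelings of a single graph asymptotically meet the sphere-covering bound. Consequently, the mean of any sample of such graphs retains this fraction of their average norm, and this is sharp for large samples. We also obtain nearly matching bounds on the worst-case error of central clustering in the unit ball, for any number of centers. Analogous results hold for directed graphs and for hypergraphs of fixed rank.**

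## I. Introduction

Jain and Obermayer [1] define the sample mean of graphs as a minimizer of the sum of squared distances under optimal vertex alignment. They prove a Cauchy–Schwarz inequality for aligned graphs, which gives a notion of angle. They also show that the mean is the average of representations with maximal Gram sum, and they interpret it as a record of common structural overlaps. Later work treats consistency and algorithms [2], [3]. We ask how small the maximal Gram sum can be. Equivalently, how much structure must the mean report, even for graphs that have nothing in common?

Several earlier results bear on this question. Devilliers, Pennec and Allassonnière [4] express the mean of pure noise in a quotient space through a constant $K$, and show that $0<K\le 1$. The discrepancy bounds of Bollobás and Scott [5], [6] give a cosine of absolute value $\Omega(n^{-1/2})$ for any two unweighted graphs of moderate density, after centering. See [7] for recent results on hypergraphs. An additional factor $\sqrt{\ln n}$ appears when both graphs are *random* [8], with the sharp constant determined in [9]. For arbitrary finite orthogonal groups in dimension $N$, Green [10] bounds the worst-case cosine of any orbit by $O(1/\sqrt{\ln N})$.

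This paper obtains the logarithmic factor, with the optimal constant, for one explicit graph against *all* centered weighted graphs. No density, boundedness or randomness is assumed. To our knowledge, neither this bound nor its order of magnitude was known. It leads to asymptotically sharp bounds for the sample mean and for central clustering. All results concern large $n$, and our constants are far too large for practical use.

## II. The basic approach

This section describes the argument informally for undirected graphs.

Suppose that a template graph $U$ of unit norm can be aligned with every centered graph at cosine at least $\gamma$. Align all sample graphs with $U$ and average them. The component of the average along $U$ is then at least $\gamma$ times their average norm. The sample mean is the longest such average, so it is at least as long.

A template has at most $n!$ representations in a space of dimension about $n^2/2$. Comparing volumes gives $\gamma\le(2+o(1))\sqrt{\ln n/n}$. Independent random points would attain this bound. The representations of one graph are highly dependent, however, and a random template misses the bound by a factor of order $\sqrt n$.

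Our template consists mostly of small complete bipartite *blocks*, each with a few signed hubs and many leaves. We map the hubs to random vertices of the given graph. Every other vertex then receives an almost Gaussian score, and the leaves take vertices whose scores lie about $\sqrt{2\ln n}$ standard deviations above zero. Fixing some vertices and matching the others against them is also the approach used for random graphs in [8].

An arbitrary graph raises two difficulties. First, the scores may be strongly correlated or far from Gaussian. We show that one of a few small *detectors*, also contained in the template, then gives the required overlap by itself. Second, the weight may be spread unevenly. We show that a short list of hub distributions always recovers as much variance as an even spread would. This step preserves the optimal constant.

## III. The radius of a $\mathcal T$-space of graphs

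We now fix the setting and state the geometric result. Proofs are in the appendix.

Fix $r\ge2$ and let $V=\{1,\dots,n\}$. A *structure* $\boldsymbol x$ assigns a real weight $x_i$ to each vertex and a real weight $x_f$ to each $r$-tuple $f$ of distinct vertices. For $r=2$ these are the weight matrices of [1]. A structure is *undirected* if $x_f$ does not depend on the order of $f$. The inner product is the sum of products over all vertices and ordered tuples.

Let $\mathcal X$ be either the space of all structures or the space of undirected structures. The group $\mathcal T$ of the $n!$ vertex permutations acts on $\mathcal X$. Capital letters denote orbits. As in [1], we put
$$
\langle X,Y\rangle^*=\max_{\boldsymbol x\in X,\,\boldsymbol y\in Y}\langle \boldsymbol x,\boldsymbol y\rangle,\qquad
D_*(X,Y)=\min_{\boldsymbol x\in X,\,\boldsymbol y\in Y}\|\boldsymbol x-\boldsymbol y\|,\qquad \|X\|=\|\boldsymbol x\|.
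$$

A structure is *centered* if its vertex weights and its tuple weights each sum to zero. Write $X^\circ$ for the structure obtained from $X$ by subtracting the two averages. No alignment affects the subtracted part. The centered structures form a subspace of dimension
$$
N=n(n-1)\cdots(n-r+1)+n-2\quad\text{or}\quad N=\binom nr+n-2
$$
in the directed and undirected case, respectively. Define
$$
\gamma=\max_{U}\min_{X}\langle U,X\rangle^*,
$$
where $U$ and $X$ range over centered structures of unit norm. Thus $\arccos\gamma$ is the radius of the centered unit sphere modulo relabeling. The relabelings of a centered structure average to zero, so $\gamma\ge0$.

Throughout, $n$ is sufficiently large in terms of $r$, and all constants depend only on $r$. The first result is the classical sphere-covering bound.

*Proposition 1:* Let $U$ be a centered unit structure with $Q$ distinct representations. Suppose that $0\le g\le1/\sqrt2$ and that $\langle U,X\rangle^*\ge g\|X\|$ for all centered $X$. Then

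1) $D_*(X,gU)^2\le1-g^2$ for all centered $X$ with $\|X\|\le1$;
2) $g^2\le 2\ln Q/N$.

Our main theorem states that this bound is asymptotically attained.

*Theorem 1:* There is a constant $C$ such that, for all sufficiently large $n$,
$$
\frac{2\,(\ln n!-Cn\ln\ln n)}{N}\ \le\ \gamma^2\ \le\ \frac{2\ln n!}{N}.
$$
In particular, $\gamma^2=(4\ln n-O(\ln\ln n))/n$ for undirected graphs, and $\gamma^2=(2\ln n-O(\ln\ln n))/n$ for directed graphs.

The lower bound comes from the following template. Put $\ell=\ln n$ and
$$
m_1=\lfloor n/\ell^3\rfloor,\quad m_2=\lceil n/\ell^{18}\rceil,\quad d=\lceil\ell^{86}\rceil,\quad b=\lceil\ell^{168}\rceil,\quad q=\lfloor(1-1/\ell)\,n/b\rfloor,\quad \kappa=\sqrt n/\ell^2 .
$$
A *hub* is an $(r-1)$-tuple of vertices. To *join* a leaf to a hub at position $p\in\{1,\dots,r\}$ is to form the edge obtained by inserting the leaf into the hub at that position. All hubs and leaves below are disjoint, and unspecified weights are zero.

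**Construction 1 (Template)**

1) A *block* has $b$ leaves and $2rd$ hubs, indexed by $(p,j,\pm)$ with $p\le r$ and $j\le d$. Every leaf is joined to hub $(p,j,\pm)$ at position $p$ with weight $\pm(2rd)^{-1/2}$.

2) A *probe* is one of the following structures of unit norm, where $a,a'\le m_1$ are powers of two and $p\le r$:
   - (P1) $a$ isolated vertices of weight $a^{-1/2}$;
   - (P2) $a$ leaves, each joined to the same $a'$ hubs at position $p$ with weight $(aa')^{-1/2}$;
   - (P3) $m_2$ disjoint edges of weight $m_2^{-1/2}$.

3) The *detector* of a probe $\boldsymbol w$ is the disjoint union of $\kappa\boldsymbol w$ and $-\kappa\boldsymbol w$.

4) The template $\boldsymbol u$ is the disjoint union of $q$ blocks and one detector for each probe, padded with isolated vertices to order $n$.

There are at most $n-n/\ell$ block leaves, $O(nd/b)$ hub vertices in blocks, and $O(m_1\ell)=O(n/\ell^2)$ detector vertices. Hence the pieces fit. Every block and every detector is centered. There are $O(\ell^2)$ probes, so
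$$
\|\boldsymbol u\|^2\le n-n/\ell+O(n/\ell^2)\le n. \tag{1}
$$

*Proposition 2:* Every centered structure $X$, directed or not, with $\|X\|^2=n^r$ satisfies
$$
\langle U,X\rangle^*\ \ge\ n\sqrt{2\ell}\,\bigl(1-O(\ln\ell/\ell)\bigr).
$$

## IV. The sample mean of graphs

A *sample mean* of $X_1,\dots,X_k$ is a structure $M$ of the same order $n$ that minimizes $F(X)=\sum_iD_*(X,X_i)^2$.

### A. The smallest sample mean

The average of $k$ independent vectors of mean zero shrinks at the rate $k^{-1/2}$. For graphs, the shrinking stops at $\gamma$.

*Theorem 2:* Let $n$ be sufficiently large.

1) For every $k\ge1$, every sample $X_1,\dots,X_k$ and every sample mean $M$,
$$
\|M^\circ\|\ \ge\ \max\{\gamma,\,k^{-1/2}\}\cdot\frac1k\sum_{i=1}^k\|X_i^\circ\|.
$$

2) For every $k\ge1$ there is a sample of unweighted structures with $\sum_i\|X_i^\circ\|>0$ such that every sample mean satisfies
$$
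\|M^\circ\|\ \le\ (1+o(1))\,\bigl(\gamma+k^{-1/2}\bigr)\cdot\frac1k\sum_{i=1}^k\|X_i^\circ\|.
$$
The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $k$.

The two bounds agree within a factor $2+o(1)$ for all $k$. They agree within $1+o(1)$ if $k\gamma^2\to0$ or $k\gamma^2\to\infty$. For undirected graphs the transition is at $k\approx n/(4\ln n)$.

As an illustration, take any sample of simple undirected graphs of edge density $1/2$. The edge weights of its mean are relative frequencies. Their standard deviation over all vertex pairs is at least $(1-o(1))\sqrt{\ln n/n}$, however large the sample is.

### B. The mean of noise

Suppose that we observe random relabelings of a structure $\boldsymbol t_0$ with additive noise $\nu\boldsymbol\varepsilon$. Here $\nu>0$, $\mathbb E\boldsymbol\varepsilon=0$, $\mathbb E\|\boldsymbol\varepsilon\|^2=1$, and the noise is independent of the relabeling and is not almost surely fixed by $\mathcal T$. By [4, Theorem 1], the distance from the population mean to $\boldsymbol t_0$ lies within $2\|\boldsymbol t_0\|$ of $\nu K$, where
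$$
K=\sup_{\|\boldsymbol v\|=1}\mathbb E\max_{\pi\in\mathcal T}\langle\pi\boldsymbol v,\boldsymbol\varepsilon\rangle .
$$

*Corollary 1:* Every such noise satisfies $K\ge\gamma\,\mathbb E\|\boldsymbol\varepsilon^\circ\|$. Isotropic Gaussian noise satisfies $K=(1+o(1))\gamma$.

Thus, among noise distributions with $\mathbb E\|\boldsymbol\varepsilon^\circ\|=1-o(1)$, Gaussian noise asymptotically minimizes the bias constant.

### C. Consequences for central clustering

Let $\mathcal B$ be the set of centered structures of norm at most one. The worst-case squared error of central clustering with $c$ centers is
$$
\Delta(c)=\sup_{k\ge1}\ \sup_{X_1,\dots,X_k\in\mathcal B}\ \min_{Y_1,\dots,Y_c}\ \frac1k\sum_{i=1}^k\min_jD_*(X_i,Y_j)^2 .
$$

*Theorem 3:* There is a constant $C'$ such that, for all sufficiently large $n$ and all $c\ge1$,
$$
\frac N{N+2}\left(\frac1{c\,n!}\right)^{2/N}\le\ \Delta(c)\ \le\left(\frac{(\ln n)^{C'n}}{c\,n!}\right)^{2/N}.
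$$
The upper bound is achieved by centers that do not depend on the sample, and it holds for each element of $\mathcal B$ separately.

So at every resolution, one unlabeled center is worth $(n!)^{1-o(1)}$ labeled centers. The corresponding saving in the lossless encoding of unweighted graphs is classical [11]. Theorem 3 shows that, for weighted graphs, it persists down to a single center. For $c=1$ it gives the largest possible value of $F(M)/k$ on $\mathcal B$, which for undirected graphs is
$$
1-\frac{4\ln n-O(\ln\ln n)}{n}.
$$

## V. Examples

Three examples show that simpler templates, or other groups, do not suffice. In the first two we consider directed graphs.

### A. Random templates

Let $U$ be the centered version of a matrix of independent standard normal weights. With high probability, its largest entry is $O(\sqrt{\ln n})$ and its norm is of order $n$. Its cosine with a centered single edge is then $O(\sqrt{\ln n}/n)=O(\gamma/\sqrt n)$.

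### B. Unweighted templates

Let $U$ be the centered version of an unweighted graph with $E\ge1$ edges. Taking the complement only changes the sign of $U$, so assume $E\le n(n-1)/2$. Then $\|U\|^2\ge E/2$, and the cosine with a centered single edge is $O(E^{-1/2})$.

Since $U$ has at most $n^{2E}$ representations, Proposition 1 also bounds its worst-case cosine by $O(\sqrt{E\ln n}/n)$. The geometric mean of the two bounds is $O((\ln n)^{1/4}n^{-1/2})=o(\gamma)$. Hence an asymptotically optimal template needs weights.

### C. Cyclic shifts

Let cyclic shifts act on $\mathbb R^n$, with $n$ odd. The zero-sum subspace is an orthogonal sum of $(n-1)/2$ invariant planes. Every unit vector has a component of norm at most $\sqrt{2/(n-1)}$ in one of them. The worst-case cosine therefore falls short of the sphere-covering bound by a factor of at least $\sqrt{\ln n}$. Theorem 1 does not extend to all $\mathcal T$-spaces.

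## VI. Conclusion

For large order, the relabelings of one explicit graph cover the centered unit sphere almost as well as any $n!$ points can. This determines asymptotically how small the mean of a large sample can be, and how well central clustering can perform in the worst case. We have not decided whether the $\ln\ln n$ term in Theorem 1 is necessary. The exact constant in Theorem 2 for $k$ of order $\gamma^{-2}$ also remains open.

## Appendix

### A. Proofs of Results from Section III

*Proof of Proposition 1:* For $t=\|X\|\in[0,1]$ we have
$$
D_*(X,gU)^2\le t^2-2g^2t+g^2.
$$
The right side is convex in $t$, with endpoint values $g^2\le1-g^2$. This gives 1). Hence $Q$ balls of radius $\sqrt{1-g^2}$ cover the $N$-dimensional unit ball. Comparing volumes yields $1\le Q(1-g^2)^{N/2}\le Qe^{-g^2N/2}$. ∎

We now prove Proposition 2. Fix a centered structure $\boldsymbol x$ with $\|\boldsymbol x\|^2=n^r$, and put $x_f=0$ for tuples with a repeated entry. Let $x^p(i,e)$ be the weight of the tuple obtained by inserting $i\in V$ into $e\in V^{r-1}$ at position $p$. These numbers form an $n\times n^{r-1}$ matrix $\boldsymbol A_p$. Matrix norms are operator norms.

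The *value* of a map $\phi$ from the vertices of a structure $\boldsymbol w$ to $V$ is
$$
\sum_v w_vx_{\phi(v)}+\sum_fw_fx_{\phi(f)}.
$$
A *placement* is an injective map. Thus $\langle U,X\rangle^*$ is the largest value of a placement of $\boldsymbol u$.

#### 1) The detectors

*Lemma 1:* A placement of some of the blocks and detectors extends to a placement of $\boldsymbol u$ of at least the same value.

*Proof:* Send the remaining vertices to the unused vertices by a uniformly random injection. The images of all remaining edges have the same distribution, and so do the images of all remaining vertices. Each remaining block or detector is centered, so it contributes zero in expectation. ∎

Put $\tau=\ell^3\sqrt n$. Call $\boldsymbol x$ *flat* if every placement of every probe has value in $[-\tau,\tau]$.

*Lemma 2:* If $\boldsymbol x$ is not flat, then $\langle U,X\rangle^*\ge n\sqrt{2\ell}$.

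*Proof:* Take a probe that violates flatness. Since $\boldsymbol x$ is centered, the values of its placements average to zero. Hence two of them differ by more than $\tau$.

The probe has at most $n/3$ vertices, so there is a third placement disjoint from both. Its value differs from that of one of the first two by more than $\tau/2$. Put the positive half of the detector on the better of these two disjoint placements and the negative half on the other. The value exceeds $\kappa\tau/2=n\ell/2\ge n\sqrt{2\ell}$. Now apply Lemma 1. ∎

From now on $\boldsymbol x$ is flat. Put $L=\ell^{12}$ and $\sigma=\ell^8n^{(r-1)/2}$.

*Lemma 3:*

1) $\|\boldsymbol A_p\|\le\sigma$ for all $p$.
2) There is $V'\subseteq V$ with $|V\setminus V'|=O(n/\ell^{18})$ such that $|x_f|\le L$ for all $f\in(V')^r$ and
$$
\sum_{f\in(V')^r}x_f^2\ge(1-O(\ell^{-2}))\,n^r .
$$

*Proof:* We begin with a standard decomposition, related to the sharpness example in [10]. Every $\boldsymbol v\in\mathbb R^{m_1}$ can be written as
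$$
\boldsymbol v=\sum_Pc_P\frac{\mathbf 1_P}{\sqrt{|P|}},\qquad \sum_P|c_P|=O(\sqrt\ell\,)\|\boldsymbol v\|, \tag{2}
$$
where each $|P|$ is a power of two. To see this, treat the positive and negative parts separately and assume $v_1\ge\dots\ge v_{m_1}\ge v_{m_1+1}=0$. Then $\boldsymbol v=\sum_t(v_t-v_{t+1})\mathbf 1_{\{1,\dots,t\}}$, and by Cauchy–Schwarz
$$
\sum_t(v_t-v_{t+1})\sqrt t=\sum_tv_t(\sqrt t-\sqrt{t-1})\le\sqrt{1+\ell}\,\|\boldsymbol v\|.
$$
Split $\{1,\dots,t\}$ according to the binary expansion of $t$. The square roots of the sizes of the parts sum to at most $4\sqrt t$. This proves (2).

1) Take rows $i_1,\dots,i_{m_1}$ and columns $e_1,\dots,e_{m_1}$ of $\boldsymbol A_p$ that involve $rm_1$ distinct vertices. By (2) and the probes (P2), this submatrix has norm $O(\ell\tau)$.

Choose these $rm_1$ vertices uniformly at random. Let $\boldsymbol v$ and $\boldsymbol y$ be unit vectors, and write $(n)_r=n(n-1)\cdots(n-r+1)$. Then
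$$
\frac{m_1^2}{(n)_r}\,\boldsymbol v^\top\boldsymbol A_p\boldsymbol y
=\mathbb E\sum_{j,j'}v_{i_j}\,x^p(i_j,e_{j'})\,y_{e_{j'}}
\le O(\ell\tau)\sqrt{\frac{m_1}{n}}\sqrt{\frac{m_1}{(n)_{r-1}}},
$$
where we applied the submatrix bound and then Cauchy–Schwarz to the expectation. Hence
$$
\|\boldsymbol A_p\|=O(\ell\tau n^{r/2}/m_1)=O(\ell^7n^{(r-1)/2})\le\sigma.
$$

2) We have $L\sqrt{m_2}\ge\tau$. By (P3), a maximal family of disjoint edges of weight greater than $L$ therefore has fewer than $m_2$ members. The same holds for weights less than $-L$. Delete the vertices of two such families to obtain $V'$.

Each row of each $\boldsymbol A_p$ has norm at most $\sigma$. The edges that meet deleted vertices thus have total squared weight at most $2r^2m_2\sigma^2=O(n^r/\ell^2)$.

It remains to account for the vertex weights. By (2) and (P1), any $m_1$ of them have sum of squares $O(\ell\tau^2)$. Hence $\sum_ix_i^2=O(\ell^{10}n)=O(n^r/\ell^2)$. ∎

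#### 2) The variances

Put $\delta=\ell^{-26}$. Call $H\subseteq V'$ *large* if $|H|\ge\delta n$. For large $H$ and $i\in V'$, define
$$
v_H(i)=\frac1{r|H|^{r-1}}\sum_{p=1}^r\ \sum_{e\in H^{r-1}}x^p(i,e)^2\ \le\ L^2 .
$$
The next proof uses an energy increment in the manner of [12].

*Lemma 4:* There is a family $\mathcal H$ of $O(\ell^{52})$ large sets such that the numbers $s_i=\max_{H\in\mathcal H}\sqrt{v_H(i)}$ satisfy
$$
\sum_{i\in V'}s_i\ge(1-O(\ell^{-2}))\,n .
$$

*Proof:* Start with $\mathcal H=\{V'\}$. As long as some large $H$ satisfies $\sum_i(v_H(i)-s_i^2)_+>n/\ell^{28}$, add it to $\mathcal H$. Each addition raises $\sum_is_i^2$ by more than $n/\ell^{28}$, and this sum never exceeds $L^2n$. So the process stops after at most $\ell^{52}$ steps.

Renumber $V'$ as $1,2,\dots$ so that $s_1\ge s_2\ge\cdots$. Cut it into consecutive intervals $B_1,B_2,\dots$ of size $\lceil\delta n\rceil$, the last one possibly shorter. There are $O(\ell^{26})$ intervals. The set $H_t=B_1\cup\dots\cup B_{t-1}$ is large for $t\ge2$.

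Tuples with two entries in one interval have total squared weight $O(\delta L^2n^r)=O(n^r/\ell^2)$. Every other tuple has one entry in some $B_t$ with $t\ge2$ and all remaining entries in $H_t$. Lemma 3 and the stopping rule give
$$
\begin{aligned}
(1-O(\ell^{-2}))\,n^r&\le\sum_{t\ge2}r|H_t|^{r-1}\sum_{i\in B_t}v_{H_t}(i)\\
&\le\sum_ir(i-1)^{r-1}s_i^2+O(n^r/\ell^2).
\end{aligned}
$$
The number of $r$-tuples with largest entry $i$ is $i^r-(i-1)^r\ge r(i-1)^{r-1}$. Therefore
$$
\sum_ir(i-1)^{r-1}s_i^2\le\sum_{i_1,\dots,i_r}\min_js_{i_j}^2\le\sum_{i_1,\dots,i_r}s_{i_1}s_{i_2}\le n^{r-2}\Bigl(\sum_is_i\Bigr)^2 .
$$
Combining the two displays proves the lemma. ∎

#### 3) The scores of one block

Let $H$ be large. Draw tuples $e^\pm_{p,j}$, for $p\le r$ and $j\le d$, independently and uniformly from $H^{r-1}$. Define the *score* of $i\in V'$ by
$$
S_i=\frac1{\sqrt{2rd}}\sum_{p,j}\Bigl(x^p(i,e^+_{p,j})-x^p(i,e^-_{p,j})\Bigr).
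$$
If the hubs of a block are mapped to these tuples, then a leaf mapped to $i$ contributes $S_i$ to the value.

*Lemma 5:* There is a number $\theta=\sqrt{2\ell}\,(1-O(\ln\ell/\ell))$, depending only on $n$ and $r$, with the following property. If $s\ge0$, $I\subseteq V'$, $|I|\ge n/\ell^{250}$, and $v_H(i)\ge s^2$ for all $i\in I$, then
$$
\mathbb E\max_{i\in I}S_i\ge s\theta-O(\ell^{-1/2}).
$$

*Proof:* For uniform $e\in H^{r-1}$, let $\boldsymbol\mu_p$ and $\boldsymbol R_p$ be the mean and the second moment matrix of the vector $(x^p(i,e))_{i\in V'}$. By Lemma 3,
$$
\|\boldsymbol R_p\|\le\Lambda:=\sigma^2/(\delta n)^{r-1}=\ell^{O(1)}.
$$
Since $\boldsymbol\mu_p\boldsymbol\mu_p^\top\preceq\boldsymbol R_p$, we also have $\|\boldsymbol\mu_p\|^2\le\Lambda$. The score vector has mean zero and covariance
$$
\boldsymbol\Sigma=\frac1r\sum_p\bigl(\boldsymbol R_p-\boldsymbol\mu_p\boldsymbol\mu_p^\top\bigr),\qquad\|\boldsymbol\Sigma\|\le\Lambda .
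$$

Put $\eta=\ell^{-2}/2$. We have $\Sigma_{ii}=v_H(i)-\frac1r\sum_p\mu_p(i)^2$, so all but at most $\Lambda/\eta$ elements of $I$ satisfy $\Sigma_{ii}\ge s^2-\eta$. Each row of $\boldsymbol\Sigma$ has at most $\Lambda^2/\eta^2$ entries greater than $\eta$. A greedy selection therefore gives $J\subseteq I$ with $|J|\ge n/\ell^{O(1)}$ such that, for distinct $i,j\in J$,
$$
\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}\ge\max\{2s^2-4\eta,\,0\}\ge2(s-1/\ell)_+^2 .
$$

Let $\boldsymbol G$ be a Gaussian vector with mean zero and covariance $\boldsymbol\Sigma$. The Sudakov–Fernique inequality [13, Theorem 7.2.11] states that, of two mean-zero Gaussian vectors, one whose increments all have at least the variance of the other's has at least as large an expected maximum. The expected maximum of $t$ independent standard normal variables is $\sqrt{2\ln t}-O(\ln\ln t/\sqrt{\ln t})$. For a suitable $\theta$ of the stated form, it follows that
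$$
\mathbb E\max_{i\in J}G_i\ge(s-1/\ell)_+\,\theta\ge s\theta-O(\ell^{-1/2}). \tag{3}
$$

We transfer (3) to the scores by Lindeberg's replacement method, applied to a smoothed maximum as in [14]. Put $\beta=\ell^2$ and
$$
\Psi(\boldsymbol z)=\beta^{-1}\ln\sum_{i\in J}e^{\beta z_i}.
$$
Then $0\le\Psi(\boldsymbol z)-\max_{i\in J}z_i\le1/\ell$. The third derivative of $\Psi$ in a direction $\boldsymbol y$ is $\beta^2$ times the third central moment of $y_i$ under a probability distribution on $J$. Its absolute value is thus at most $8\beta^2\|\boldsymbol y\|_\infty^3$.

Write $\boldsymbol S=d^{-1/2}\sum_{j\le d}\boldsymbol\xi_j$. The $\boldsymbol\xi_j$ are independent, with mean zero, covariance $\boldsymbol\Sigma$, and $\|\boldsymbol\xi_j\|_\infty\le\sqrt{2r}\,L$. The coordinates of $\boldsymbol G$ have variance at most $L^2$, so $\mathbb E\|\boldsymbol G\|_\infty^3=O(L^3\ell^{3/2})$.

Replace the $\boldsymbol\xi_j$ one at a time by independent copies of $\boldsymbol G$. In each Taylor expansion the expected terms of order at most two agree. Summing the $d$ remainders gives
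$$
|\mathbb E\Psi(\boldsymbol S)-\mathbb E\Psi(\boldsymbol G)|=O(\beta^2L^3\ell^{3/2}d^{-1/2})=O(\ell^{-3/2}).
$$
Together with (3) and $J\subseteq I$, this proves the lemma. ∎

#### 4) Placing the blocks

*Proof of Proposition 2:* By Lemma 2 we may assume that $\boldsymbol x$ is flat. By Lemma 1 it suffices to place the $q$ blocks.

*Step 1: a schedule.* Assign to each $i\in V'$ a set $H\in\mathcal H$ that attains $s_i$, and the *level* $\lfloor\ell s_i\rfloor/\ell$. Vertices with the same set and level form a *class*. There are $O(\ell^{52}\cdot\ell L)=O(\ell^{65})$ classes.

Put $q_0=\lceil n/\ell^{250}\rceil$. In each class $\mathcal C$, fix $b$ disjoint groups of size $\lfloor|\mathcal C|/b\rfloor$, and allot $(\lfloor|\mathcal C|/b\rfloor-q_0)_+$ *rounds* to the class. Each round will use $b$ vertices. At most $b(q_0+1)$ vertices of each class are left over, hence $O(n/\ell^{17})$ in total.

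It follows that the number of rounds lies between $q$ and $n/b$. By Lemma 4, $b$ times the sum of their levels is at least
$$
\sum_is_i-n/\ell-O(Ln/\ell^{17})\ge(1-O(1/\ell))\,n .
$$
Keep the $q$ rounds of highest level. Since $qb/n=1-O(1/\ell)$, the bound $(1-O(1/\ell))n$ remains valid for them. This schedule involves no randomness.

*Step 2: a random map.* In each round take a new block. Map its hubs to fresh independent uniform tuples from $H^{r-1}$, where $H$ is the set of the class. For $j=1,\dots,b$, map the $j$-th leaf to a vertex of maximal score among those vertices of the $j$-th group that have not yet received a leaf.

At least $q_0$ vertices are available in each group, and the available sets depend only on earlier rounds. We can therefore apply Lemma 5 conditionally on those rounds. The resulting map has expected value at least
$$
(1-O(1/\ell))\,n\theta-O(n\ell^{-1/2})=n\sqrt{2\ell}\,\bigl(1-O(\ln\ell/\ell)\bigr). \tag{4}
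$$

*Step 3: removing collisions.* The map is injective on leaves. The blocks have $h=O(nd/b)$ hub vertices in total. Their images are independent, and each is uniform on a large set.

Call a vertex of a block *bad* if a different hub vertex has the same image. There are at most $h$ bad leaves, and in expectation at most $h^2/(\delta n)$ bad hub vertices. The vertices that are not bad have distinct images. Move the bad vertices to distinct unused vertices of $V'$. This is possible because $qb+h\le|V'|$, and it produces a placement.

The absolute weights of the edges at a leaf sum to $\sqrt{2rd}$. At a hub vertex they sum to $b/\sqrt{2rd}$. All edge weights of $\boldsymbol x$ inside $V'$ are bounded by $L$ in absolute value. The expected loss is therefore
$$
O(L)\left(h\sqrt d+\frac{h^2b}{\delta n\sqrt d}\right)=O\!\left(\frac{Ld^{3/2}n}{\delta b}\right)=O(n\,\ell^{12+129+26-168})=O(n/\ell).
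$$
This is absorbed by the error term in (4). Hence some placement has the required value. ∎

*Proof of Theorem 1:* Apply Proposition 1 to an optimal $U$ with $g=\min\{\gamma,1/\sqrt2\}$. It gives $g^2\le2\ln n!/N<1/2$. Hence $g=\gamma$, which proves the upper bound.

In the directed case, (1) and Proposition 2 give
$$
\gamma^2\ge\frac{2n\ell-O(n\ln\ell)}{n^r}.
$$
The lower bound follows from $N=n^r(1+O(1/n))$ and $\ln n!\le n\ell$.

In the undirected case, let $\bar{\boldsymbol u}$ be obtained from $\boldsymbol u$ by averaging the edge weights over the $r!$ orderings of each tuple. It is centered, and it has the same inner product as $\boldsymbol u$ with every undirected structure.

No two edges of $\boldsymbol u$ have the same vertex set, so the averaging divides the squared norm of the edge part by $r!$. The vertex part has squared norm $O(\ell\kappa^2)=O(n/\ell^3)$. By the first inequality in (1), we obtain $\|\bar{\boldsymbol u}\|^2\le n/r!$. The lower bound on $\gamma^2$ thus gains a factor $r!$, and now $N=(n^r/r!)(1+O(1/n))$. ∎

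### B. Proofs of Results from Section IV

Let $\boldsymbol u_0$ be a centered unit structure that attains $\gamma$.

*Proof of Theorem 2:* We first recall the content of [1, Theorems 3 and 4]. A representation $\boldsymbol m$ of a sample mean, together with nearest representations $\boldsymbol x_i\in X_i$, jointly minimizes $\sum_i\|\boldsymbol m-\boldsymbol x_i\|^2$. Hence $\boldsymbol m=\frac1k\sum_i\boldsymbol x_i$, and the $\boldsymbol x_i$ maximize $\|\sum_i\boldsymbol x_i\|$. The parts $\boldsymbol x_i-\boldsymbol x_i^\circ$ are fixed by $\mathcal T$ and are orthogonal to all centered structures. Therefore
$$
\|M^\circ\|=\frac1k\max_{\boldsymbol x_i\in X_i}\Bigl\|\sum_i\boldsymbol x_i^\circ\Bigr\|. \tag{5}
$$

1) Choose representations with $\langle\boldsymbol u_0,\boldsymbol x_i^\circ\rangle\ge\gamma\|X_i^\circ\|$. Then (5) gives the bound with factor $\gamma$.

If instead the representations are independent and uniform, then $\mathbb E\boldsymbol x_i^\circ=0$, and
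$$
\mathbb E\Bigl\|\sum_i\boldsymbol x_i^\circ\Bigr\|^2=\sum_i\|X_i^\circ\|^2\ge\frac1k\Bigl(\sum_i\|X_i^\circ\|\Bigr)^2 .
$$
This gives the bound with factor $k^{-1/2}$.

2) Let $N_0=N-n+2$ be the number of possible edges. Draw independent uniform vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k\in\{-1,1\}^{N_0}$. Let $X_i$ have the edges at which $\boldsymbol\xi_i$ equals $1$, and vertex weights zero. Up to a common scale factor, $X_i^\circ$ is represented by the centered vector $\boldsymbol\xi_i^\circ$.

For fixed relabelings $\pi_i$, the vector $\boldsymbol y=k^{-1/2}\sum_i\pi_i\boldsymbol\xi_i$ satisfies $\mathbb Ee^{\langle\boldsymbol a,\boldsymbol y\rangle}\le e^{\|\boldsymbol a\|^2/2}$ for all $\boldsymbol a$. By [15], every such vector obeys
$$
\mathbb P\bigl(\|\boldsymbol y\|^2>N_0+2\sqrt{N_0t}+2t\bigr)\le e^{-t}\qquad(t>0).
$$
Take $t=k\ln n!$. We may fix $\pi_1$, so a union bound over $(n!)^{k-1}$ choices suffices. Centering does not increase norms. Hence, with probability at least $1-1/n!$,
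$$
\frac1k\max_{\pi_1,\dots,\pi_k}\Bigl\|\sum_i\pi_i\boldsymbol\xi_i^\circ\Bigr\|\le\sqrt{N_0}\left(k^{-1/2}+\sqrt{2\ln n!/N_0}\right).
$$

Let $\bar\xi_i$ be the average entry of $\boldsymbol\xi_i$. Then $\|\boldsymbol\xi_i^\circ\|\ge\sqrt{N_0}(1-\bar\xi_i^{\,2})$ and $\mathbb E\bar\xi_i^{\,2}=1/N_0$. By Markov's inequality, with probability at least $1/2$,
$$
\frac1k\sum_i\|\boldsymbol\xi_i^\circ\|\ge\sqrt{N_0}\,(1-2/N_0).
$$
Some sample satisfies both estimates. Finally, $\sqrt{2\ln n!/N_0}=(1+o(1))\gamma$ by Theorem 1. ∎

*Proof of Corollary 1:* For the lower bound take $\boldsymbol v=\boldsymbol u_0$. For isotropic Gaussian noise, each $\langle\pi\boldsymbol v,\boldsymbol\varepsilon\rangle$ is normal with variance $1/(N+2)$. The expected maximum of $n!$ such variables is at most $\sqrt{2\ln n!/(N+2)}$. Since $\mathbb E\|\boldsymbol\varepsilon^\circ\|\to1$, Theorem 1 gives the claim. ∎

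*Proof of Theorem 3:* By Proposition 1 and Theorem 1, every element of $\mathcal B$ has a representation in the Euclidean ball with center $\gamma\boldsymbol u_0$ and radius
$$
\rho=\sqrt{1-\gamma^2}\le e^{-\gamma^2/2}\le\bigl((\ln n)^{Cn}/n!\bigr)^{1/N}.
$$
Rogers [16] showed that, for $N\ge9$ and $R>1$, a ball of radius $R$ in $\mathbb R^N$ can be covered by $O(N^{5/2}R^N)$ unit balls. For large $N$ this number is at most $N^3R^N$.

Our ball can therefore be covered by $c$ balls of radius $\rho\,(N^3/c)^{1/N}$. For $c\le N^3$ a single ball suffices. Since $N^3\le(\ln n)^n$, the upper bound holds with $C'=C+1$.

For the lower bound, let $\boldsymbol x$ be uniform in the centered unit ball. Centering the $Y_j$ does not increase any distance, so assume that they are centered. They have at most $c\,n!$ representations in total. Comparing volumes gives
$$
\mathbb P\bigl(\min_jD_*(X,Y_j)\le t\bigr)\le(t/t_0)^N,\qquad t_0=(c\,n!)^{-1/N}.
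$$
Hence
$$
\mathbb E\min_jD_*(X,Y_j)^2\ge\int_0^{t_0}2t\bigl(1-(t/t_0)^N\bigr)\,dt=\frac N{N+2}\,t_0^2 .
$$

The uniform distribution is a limit, in the 2-Wasserstein distance, of empirical distributions of finite samples from the ball. The function $\boldsymbol x\mapsto\min_jD_*(X,Y_j)$ is 1-Lipschitz for every choice of centers. Its root mean square therefore converges along these samples, uniformly over the centers. This proves the lower bound on $\Delta(c)$. ∎
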